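# Sharp Bounds on the Benefit of a Large Test Set in Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Benjamini–Hochberg (g-BH) procedure labels each test example after comparing it with the others, so its performance depends on how many examples are tested together. We determine how much a larger test set can help when the score function and the data distribution are fixed. If the test set is split at random into equal batches, every full-set discovery is rediscovered in its own batch with probability at least $1/e$, whatever the p-values are. For the BH procedure with independent p-values and concave ROC curves, the probability is at least $3/4$, for batches of any size. Consequently, the power of BH at every finite sample size is at least three quarters of its asymptotic power. Both constants are optimal at every level $\alpha$. The constant $3/4$ extends to every convex transformation in the g-BH family, but drops to at most $1/2$ throughout the class $\mathcal F_1$. For empirical p-values, it holds up to an explicit calibration term.

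## 1. Introduction

A deployed classifier should recognize inputs that do not come from its training distribution. Most out-of-distribution (OOD) detectors compute a score and compare it with a threshold chosen on in-distribution (ID) data (Hendrycks & Gimpel, 2017). Such a rule treats each input separately.

Ma, Zou & Liu (2024) replace the fixed threshold by the g-BH procedure, which controls the false discovery rate (FDR). They bound its false positive rate (FPR), the fraction of OOD examples accepted as ID, in a sparse generalized Gaussian model. Their bound vanishes as the test set grows, and they conclude that a large test set is beneficial in that model. However, the model also lets the separation between ID and OOD scores grow with the test set.

In deployment the separation is fixed. What the user can choose is how many inputs to collect before deciding. This leads to the following question:

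> *For a fixed score and a fixed data distribution, how many more OOD examples can g-BH detect by waiting for a larger test set?*

Limit theorems give the power for an infinite test set (Genovese & Wasserman, 2002). Exact formulas give it for a specified size and distribution (Roquain & Villers, 2011). We know of no earlier inequality that compares two test set sizes uniformly over distributions. Our contributions are as follows.

(1) For arbitrary p-values, merging equal random batches multiplies the expected number of detected OOD examples by at most $e$. This factor is optimal for every g-BH procedure.

(2) For independent p-values with concave ROC curves, the optimal factor is $4/3$ for BH and for every convex transformation in the g-BH family. This turns the classical asymptotic power formula into a guarantee for all sample sizes, with no remainder term. For transformations in $\mathcal F_1$, the factor is at least $2$.

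(3) We extend the second result to empirical p-values, which are dependent through their shared calibration set.

Section 2 fixes the notation. Sections 3, 4 and 5 present the three contributions in turn. Related work is discussed in Appendix A, and the proofs are in Appendices B and C. The paper is theoretical and contains no experiments.

## 2. Preliminaries

### 2.1. Background

Small scores indicate OOD. Let $F_0$ be the distribution function of an ID score, assumed continuous. A test example with score $s_i$ has *exact p-value* $p_i=F_0(s_i)$, which is uniform for an ID example. For an OOD example, the distribution function of $p_i$ is the ROC curve of the score, drawn as detection probability against false alarm probability.

Given $m$ calibration scores, the *empirical p-value* is
$$\hat p_i=\frac{1+|\{j\le m: s_j^{cal}\le s_i\}|}{m+1}.$$

As in Ma et al. (2024), ID is the positive class. Thus $1-\mathrm{FPR}$ is the fraction of OOD examples that are detected.

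### 2.2. Generalized BH Procedure

Consider the following classes of functions on $(0,1)$:
$$\mathcal F_1=\Big\{f: f(0+)=0,\ f'>0,\ \int_0^1\frac{dx}{f(x)}\le1\Big\},\qquad \mathcal F_2=\{f: f(0+)=0,\ f'\ge1\}.$$
Fix $\alpha\in(0,1)$ and $f\in\mathcal F_1\cup\mathcal F_2$, extended to the endpoints by its limits. In both classes $f(x)\ge x$. For $\mathcal F_1$, this follows from
$$\frac{x}{f(x)}\le\int_0^x\frac{dy}{f(y)}. \tag{1}$$
Hence $x_0:=f^{-1}(\alpha)$ exists and is at most $\alpha$.

**Definition 2.1** (g-BH procedure (Ma et al., 2024)). Let $B$ be a batch of $n$ examples with ordered p-values $p_{(1)}\le\dots\le p_{(n)}$. The procedure finds the largest $l$ with $f(p_{(l)})\le\alpha l/n$ and rejects, that is, declares OOD, the $l$ examples with the smallest p-values. If there is no such $l$, it rejects nothing. We write $\mathcal R(B)$ for the rejected set.

The choice $f(x)=x$ gives the procedure of Benjamini & Hochberg (1995). Directly from the definition, for $i\in B$,
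$$i\in\mathcal R(B)\iff |\{j\in B:p_j\le t\}|\ge \frac{n f(t)}{\alpha}\ \text{ for some }t\ge p_i. \tag{2}$$

The full test set is $[N]=\{1,\dots,N\}$. We write $\mathcal R=\mathcal R([N])$, $R=|\mathcal R|$ and $\tau=f^{-1}(\alpha R/N)$, so that $\mathcal R=\{i:p_i\le\tau\}$. We denote by $\mathrm{FPR}_{full}$ the FPR of $\mathcal R$. Given a partition of $[N]$, we denote by $\mathrm{FPR}_{split}$ the overall FPR when g-BH is run separately in each batch, with the same $f$ and $\alpha$.

### 2.3. Mixture Model

Some consequences are most easily stated for i.i.d. test examples. Each example is OOD with probability $\pi_1\in(0,1)$, and OOD p-values have distribution function $F$. A p-value then has distribution function $G(x)=(1-\pi_1)x+\pi_1F(x)$. Define
$$\mathrm{Pow}_n=\mathbb P\big(1\in\mathcal R([n])\mid \text{example 1 is OOD}\big),\qquad t^*=\max\{t:G(t)\ge f(t)/\alpha\}.$$

For BH and strictly concave $F$, it is known that $\mathrm{Pow}_n\to F(t^*)$ (Genovese & Wasserman, 2002; Ferreira & Zwinderman, 2006). This limit can be zero although $\mathrm{Pow}_1>0$ (Chi, 2007). Thus a small test set can be more powerful by an unbounded factor. We bound the ratio in the other direction.

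## 3. Test Set Size under Arbitrary p-values

Our first result treats the p-values as fixed numbers. It therefore covers empirical p-values and any form of dependence.

**Theorem 3.1.** *Let $N=Kn$, and partition $[N]$ uniformly at random into $K$ batches of size $n$. For any $p_1,\dots,p_N$, each $i\in\mathcal R$ is rejected in its own batch with probability at least $1/e$.*

The proof is in Appendix B.1. Averaging over the p-values gives
$$1-\mathbb E[\mathrm{FPR}_{split}]\ge e^{-1}\big(1-\mathbb E[\mathrm{FPR}_{full}]\big).$$
In the mixture model, it gives $\mathrm{Pow}_{Kn}\le e\cdot\mathrm{Pow}_n$. No choice of $f$ improves the constant.

**Proposition 3.2.** *For every $f$, $\alpha$ and $\varepsilon>0$, there are a mixture model and an $n$ such that $\mathrm{Pow}_n\le 1/e+\varepsilon$, while $\mathrm{Pow}_N\to1$ as $N\to\infty$.*

The proof is in Appendix C.1.

The restriction on batch sizes in Theorem 3.1 cannot simply be dropped. Let $N-1$ p-values equal $f^{-1}(\alpha(N-1)/N)$, and let the last equal $1$. Then $R=N-1$, but a batch of size $N-1$ rejects nothing unless it omits the last example. A discovery placed in a random batch of this size survives with probability only $1/(N-1)$.

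## 4. Test Set Size under Concave ROC Curves

### 4.1. Analytical Framework

We use the following conditions.

**(C1)** The function $f(x)/x$ is nondecreasing.

**(C2)** The exact p-values are independent, and their distribution functions $F_i$ are such that $F_i(x)/x$ is nonincreasing on $(0,1]$.

Condition (C1) holds for BH and for every convex $f\in\mathcal F_2$. The shape requirement in (C2) holds for ID examples and for every concave ROC curve. In particular, it holds for Gaussian and generalized Gaussian densities of degree at least one, shifted in the OOD direction. Different examples may have different ROC curves. No sparsity or minimum signal strength is assumed.

### 4.2. Lower Bound on the Detection Probability

**Theorem 4.1.** *Assume (C1) and (C2). Let $1\le n\le N$, and let $B$ be a uniformly random subset of $[N]$ of size $n$, independent of the data. For every set $A$ with $\mathbb P(\mathcal R=A)>0$ and every $i\in A$,*
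$$\mathbb P\big(i\in\mathcal R(B)\mid \mathcal R=A,\ i\in B\big)\ \ge\ \max\Big\{\frac34,\ 1-\sqrt{\frac{N-n}{2N}}\Big\}.$$

The proof is in Appendix B.2. The constant has the following informal explanation. In the worst case, the full-set discoveries are spread uniformly below $\tau$. About half the time, the batch receives its proportional share of them, and all of these survive. Otherwise, the threshold falls back to the last zero of a nearly driftless walk. By the arcsine law, half of them then survive on average. The work lies in showing that no finite sample does worse than this limit.

**Corollary 4.2.** *Assume (C1) and (C2).*

*(1) For a uniformly random partition into batches of any prescribed sizes,*
$$1-\mathbb E[\mathrm{FPR}_{split}]\ge\tfrac34\big(1-\mathbb E[\mathrm{FPR}_{full}]\big).$$

*(2) In the mixture model, for all $1\le n\le N$,*
$$\mathrm{Pow}_n\ge\tfrac34\,\mathrm{Pow}_N\qquad\text{and}\qquad \mathrm{Pow}_n\ge\tfrac34\,F(t^*).$$

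The proof is in Appendix B.3. For example, if the asymptotic formula predicts 80% power, the true power is at least 60% at every test set size.

### 4.3. Optimality and the Role of the Function Class

**Proposition 4.3.** *Fix $\alpha$ and $\varepsilon>0$. In each case below, there are a mixture model with concave $F$ and an $n$ such that $\mathrm{Pow}_N\to1$ as $N\to\infty$, and*

*(1) $\mathrm{Pow}_n\le 3/4+\varepsilon$, if $f$ satisfies (C1);*

*(2) $\mathrm{Pow}_n\le 1/2+\varepsilon$, if $f\in\mathcal F_1$.*

The proof is in Appendix C.2. Hence $3/4$ is the exact constant for each $f$ satisfying (C1). In the worst case, every member of $\mathcal F_1$ is more sensitive to the test set size than BH is.

## 5. Empirical p-values

The practical algorithm of Ma et al. (2024) uses empirical p-values, which are discrete and dependent. Here all batches share one calibration set.

**Theorem 5.1.** *Assume (C1) and (C2). Let the $m$ calibration scores be i.i.d. from $F_0$ and independent of the test scores. Run g-BH on the empirical p-values, and take $B$, $A$ and $i$ as in Theorem 4.1. Put $k=\lfloor (m+1)f^{-1}(\alpha|A|/N)\rfloor$. Then $k\ge 1$, and*
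$$\mathbb P\big(i\in\mathcal R(B)\mid \mathcal R=A,\ i\in B\big)\ \ge\ \frac34-\frac{1+\sqrt{2k}}{k}.$$

The proof is in Appendix B.4. The integer $k$ counts the possible empirical p-values at or below the full-set threshold. The bound does not depend on $n$.

Some dependence on $k$ is necessary. Take BH, $n\ge3$ and $g=1-1/n+1/n^2$. Let $\alpha=1/(g(m+1))$ and $\pi_1=g+1/n^2$, and let all exact OOD p-values be zero. Only the value $1/(m+1)$ can be rejected, so $k=1$. Since $\pi_1>g$, the full-set power tends to one. A batch of size $n$ rejects only if all its empirical p-values equal $1/(m+1)$. Its power tends to $\pi_1^{n-1}$ as $m\to\infty$, which is close to $1/e$ for large $n$.

## 6. Conclusion

Merging equal random batches can raise the expected detection rate of g-BH by a factor of at most $e$. Under (C1) and (C2), the factor is $4/3$ for any enlargement of the test set. Both factors are optimal.

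We have not determined the best calibration term in Theorem 5.1. For an individual $f\in\mathcal F_1$ and concave ROC curves, we have located the optimal factor for equal batches only in $[2,e]$.

## Impact Statement

These results concern detection power. Controlling the FDR within each batch does not control the FDR of the pooled discoveries (Zrnic et al., 2020), and our bounds should not be read as saying that it does.

## A. Related Work

**Power of BH.** Genovese & Wasserman (2002), Ferreira & Zwinderman (2006) and Chi (2007) study the limit as the number of tests grows. Ferreira & Zwinderman also give a borderline point-mass alternative with limiting expected power $1/2$. Proposition 4.3(2) uses the same mechanism. Roquain & Villers (2011) give exact finite-sample power formulas, and our conditioning on the rejected set is close to their argument. Rabinovich et al. (2017) and Abraham et al. (2021) obtain optimal rates and boundaries in sparse sequence models. Our bounds require no particular tail behavior and hold at every sample size.

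**Batches and calibration.** Efron (2008) compares separate and combined analyses of heterogeneous groups. Zrnic et al. (2020) adjust the levels of successive batches to control the pooled FDR, and observe empirically that power need not be monotone in the batch size. Mary & Roquain (2022) and Bates et al. (2023) prove FDR control with empirical p-values. Mary & Roquain also study how power depends on the calibration size.

**Techniques.** Reverse martingales were applied to BH by Storey et al. (2004), and to its empirical version by Mary & Roquain (2022), among others. Lemma B.1 uses factorial-moment versions of these martingales. Its second part holds with equality, by a formula of Finner & Roters (2001). The example in Proposition 3.2 resembles the familiar $1/e$ example for Feige's (2006) small deviation problem. The main new ingredient is the inequality in Lemma B.2.

## B. Proofs of the Main Results

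A random variable is *Poisson-binomial* if it is distributed as a finite sum of independent Bernoulli variables. The classical facts we need about such variables are stated in Appendix D. We write $(x)_l=x(x-1)\cdots(x-l+1)$.

### B.1. Proof of Theorem 3.1

*Proof.* Put $J=N-R$ and $s=\lfloor J/K\rfloor+1$. Since $i\in\mathcal R$, we have $J+1\le sK\le N$. Choose a set $S\subseteq[N]$ of size $sK$ containing $i$ and all $J$ non-rejected examples.

Let $B$ be a uniformly random subset of size $n$. The batch containing $i$ has the law of $B$ given $i\in B$. The variable $Z=|S\cap B|$ is hypergeometric with mean $s$.

If $i\in B$ and $Z\le s$, then $B$ contains at most $s-1\le J/K$ non-rejected examples. It therefore contains at least $n-J/K=nf(\tau)/\alpha$ p-values that are at most $\tau$. By (2), $i\in\mathcal R(B)$.

By symmetry among the elements of $S$,
$$\mathbb P(Z\le s\mid i\in B)=\frac{\mathbb E[Z\mathbf 1\{Z\le s\}]}{s}=\mathbb P(Z\le s)-\frac{\mathbb E(s-Z)_+}{s}.$$
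By Lemma D.1(a) and (d), the right side does not increase if $Z$ is replaced by a binomial variable with the same mean and number of summands. We may pad $Z$ with any number of zero summands. Letting this number tend to infinity gives
$$\mathbb P(Z\le s\mid i\in B)\ge\frac{\mathbb E[\Pi\mathbf 1\{\Pi\le s\}]}{s}=\mathbb P(\Pi\le s-1),$$
where $\Pi$ is Poisson with mean $s$. This is the probability that a Gamma$(s,1)$ variable exceeds its mean, which is at least $1/e$ by Lemma D.2. ∎

### B.2. Proof of Theorem 4.1

Fix $\mu>0$. For integers $x\ge0$, define
$$T(x)=\sum_{l\ge1}\frac{(x)_l}{\mu^l},\qquad \psi(x)=(\mu-x)_+\,T(x).$$
We use two lemmas, proved in Appendices C.3 and C.4.

**Lemma B.1.** *Let $U_1,\dots,U_x$ be i.i.d. uniform on $[0,1]$, and let $C(y)=|\{j:U_j\le y\}|$.*

*(1) Let $V_1<\dots<V_{k-1}$ be the order statistics of $k-1$ further independent uniforms, and put $V_k=1$. Call $U_i$ kept if $U_i\le V_j$ and $C(V_j)\ge\mu j/k$ for some $j\le k$. The expected number kept is at least*
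$$x-\psi(x)-\mu(1+\sqrt{2k})/k.$$

*(2) Instead, call $U_i$ kept if $C(y)\ge\mu y$ for some $y\in[U_i,1]$. The expected number kept is at least $x-\psi(x)$.*

**Lemma B.2.** *If $X$ is Poisson-binomial with mean $\mu$ and variance $v$, then*
$$\mathbb E\psi(X)\le\min\{\mu/4,\ \sqrt{\mu v/2}\}.$$

*Proof of Theorem 4.1.* The case $n=N$ is trivial, so let $n<N$. Put $R=|A|$, $\tau=f^{-1}(\alpha R/N)$ and $\mu=nR/N$. We have
$$\{\mathcal R=A\}=\{p_j\le\tau\text{ for all }j\in A\}\cap E, \tag{3}$$
where $E$ is the event that, for every $1\le l\le N-R$, the $l$-th smallest p-value outside $A$ exceeds $f^{-1}(\alpha(R+l)/N)$.

The event $E$ involves only p-values outside $A$. Hence, given $\mathcal R=A$, the variables $p_j/\tau$ for $j\in A$ are independent. By (C2), their distribution functions satisfy
$$F_j(y\tau)/F_j(\tau)\ge y,\qquad 0<y\le1.$$
We can therefore couple them with i.i.d. uniforms $U_j\ge p_j/\tau$, independently of $B$.

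By (C1), $nf(y\tau)/\alpha\le\mu y$ for $y\le1$. So (2) shows that $i\in\mathcal R(B)$ whenever $U_i$ is kept among $(U_j)_{j\in A\cap B}$, in the sense of Lemma B.1(2).

The variable $X=|A\cap B|$ is hypergeometric with mean $\mu$. By symmetry,
$$\mathbb P(X=x\mid i\in B)=x\,\mathbb P(X=x)/\mu.$$
Given $X=x$ and $i\in B$, the point $U_i$ is kept with probability at least $1-\psi(x)/x$. Therefore
$$\mathbb P\big(i\in\mathcal R(B)\mid\mathcal R=A,\ i\in B\big)\ge1-\frac{\mathbb E\psi(X)}{\mu}. \tag{4}$$
Finally, $X$ is Poisson-binomial by Lemma D.1(a), and
$$\operatorname{Var}X=\mu\,\frac{N-R}{N-1}\cdot\frac{N-n}{N}\le\mu\,\frac{N-n}{N}.$$
Applying Lemma B.2 to (4) completes the proof. ∎

### B.3. Proof of Corollary 4.2

*Proof.* For part (1), condition on which batch contains $i$ and apply Theorem 4.1. Then average over $A$ and over the OOD examples $i$.

For the first inequality of part (2), apply the theorem conditionally on the ID/OOD labels. A random subset of $n$ examples is itself an i.i.d. sample from the mixture, so the inequality follows.

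For the second inequality, we may assume $t^*>0$ and $F(t^*)>0$, since $t^*=0$ forces $F(0)=0$. Let $X$ be Binomial$(n,G(t^*))$, with mean $\mu$. Condition on example 1 being OOD with $p_1\le t^*$. The number of p-values at most $t^*$ is then $1+\mathrm{Binomial}(n-1,G(t^*))$, which has mass function $x\mathbb P(X=x)/\mu$.

Given which p-values these are, their ratios to $t^*$ are independent and stochastically at most uniform. Also, $nf(yt^*)/\alpha\le\mu y$ for $y\le1$. The argument for (4) shows that example 1 is rejected with conditional probability at least $3/4$. Multiplying by $F(t^*)$ gives the claim. ∎

### B.4. Proof of Theorem 5.1

*Proof.* Define $R$, $\tau$ and $\mu$ as in Appendix B.2. Since $A$ is nonempty and $\tau<1$, we have $1\le k\le m$. Let $Z_1<\dots<Z_m$ be the ordered exact p-values of the calibration examples. Almost surely, $\hat p_j\le l/(m+1)$ if and only if $p_j<Z_l$, for $1\le l\le m$.

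Apply (3) to the empirical p-values. Its first event becomes $\{p_j<Z_k\text{ for all }j\in A\}$. Its second event depends only on the quantities
$$\max\{(m+1)\hat p_j,\ k\}=k+|\{l\ge k:Z_l\le p_j\}|,\qquad j\notin A.$$

Now condition on $\mathcal R=A$, on $Z_k,\dots,Z_m$, and on $(p_j)_{j\notin A}$. The ratios $Z_l/Z_k$ for $l<k$ are then uniform order statistics. They are independent of the ratios $p_j/Z_k$ for $j\in A$. By (C2), the latter are independent and stochastically at most uniform. Couple them with i.i.d. uniforms $U_j$ as before.

Since $k/(m+1)\le\tau$, condition (C1) gives
$$\frac n\alpha f\Big(\frac l{m+1}\Big)\le\frac{\mu l}{k},\qquad 1\le l\le k.$$
Thus $i\in\mathcal R(B)$ whenever $U_i$ is kept in the sense of Lemma B.1(1). As in (4), this has probability at least
$$1-\frac{\mathbb E\psi(X)}{\mu}-\frac{1+\sqrt{2k}}{k}.$$
Lemma B.2 completes the proof. ∎

## C. Proofs of Propositions and Lemmas

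In each example below, all OOD p-values are at most some $t$ with $G(t)>f(t)/\alpha$. By (2) and the law of large numbers, $\mathrm{Pow}_N\to1$ for each fixed model. It remains to bound $\mathrm{Pow}_n$ along a sequence of models indexed by $n$.

### C.1. Proof of Proposition 3.2

*Proof.* For $n\ge3$, choose $t$ with $f(t)/\alpha=1-1/n+1/n^2$. Let every OOD p-value equal $t$, and choose $\pi_1$ so that $G(t)=1-1/n+2/n^2$.

Since $nf(t)/\alpha>n-1$, a batch of size $n$ can reject an OOD example only if all its p-values are at most $x_0$. Hence $\mathrm{Pow}_n\le G(x_0)^{n-1}$. As $n\to\infty$, we have $t\to x_0<1$, and so
$$1-G(x_0)=(1-G(t))\frac{1-x_0}{1-t}\sim\frac1n.$$
Thus $G(x_0)^{n-1}\to1/e$. ∎

### C.2. Proof of Proposition 4.3

*Proof.* **Case 1: $f$ satisfies (C1).**

Let $a=\lim_{x\downarrow0}f(x)/(\alpha x)$. Then $1<a<\infty$, and $f(x)/\alpha\ge ax$ for all $x$. Put $t=\nu/(an)$, where $\nu=\nu_n\to\infty$ so slowly that
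$$\nu^2/n\to0,\qquad \sqrt\nu\,\Big(\frac{f(t)}{\alpha at}-1\Big)\to0.$$
Such a sequence exists because both limits hold for each fixed $\nu$. Let $F(x)=\min(x/t,1)$. For large $n$, choose $\pi_1$ so that $G(t)=(1+1/n)f(t)/\alpha$. Then $\pi_1\to0$.

Let example 1 be OOD, so that $p_1=Ut$ with $U$ uniform. Let $H(y)$ count the other p-values that are at most $yt$, and put $\Lambda(y)=\mathbb EH(y)$. Then $\Lambda(1)=\nu+o(\sqrt\nu)$, and
$$\Lambda(y)=y\Lambda(1)\quad(y\le1),\qquad \Lambda(y)\le\Lambda(1)+\nu(y-1)/a\quad(y\ge1).$$
By (2), rejection of example 1 requires
$$1+H(y)\ge\nu y\quad\text{for some }y\ge U. \tag{5}$$

Fix $\eta\in(0,1)$. Since $a>1$, there is $\kappa>0$ such that $\nu y-1\ge(1+\kappa)\Lambda(y)$ for all $y\ge1+\eta$ and all large $n$. The process $H/\Lambda$ is a reverse martingale with mean one, and its variance at $y=1$ is at most $1/\Lambda(1)$. By Doob's inequality, the probability that (5) holds at some $y\ge1+\eta$ is at most $1/(\kappa^2\Lambda(1))$, which tends to zero.

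On $[0,1+\eta]$, event (5) requires $H(y)-\Lambda(y)\ge-o(\sqrt\nu)$, uniformly in $y$. On this interval, $H$ is within total variation distance $nG(2t)^2\to0$ of a Poisson process with mean function $\Lambda$. Donsker's theorem therefore gives
$$\frac{H(y)-\Lambda(y)}{\sqrt\nu}\Rightarrow W\big(\min(y,1)+(y-1)_+/a\big),$$
where $W$ is a Brownian motion independent of $U$. Hence
$$\limsup_n\mathrm{Pow}_n\le\mathbb P\Big(\max_{[U,1+\eta]}W\ge0\Big).$$

Let $\eta\downarrow0$, and let $L$ be the last zero of $W$ in $[0,1]$. By symmetry, the bound tends to $1-\frac12\mathbb P(L<U)$. The arcsine law gives $\mathbb EL=1/2$, so this equals $3/4$.

**Case 2: $f\in\mathcal F_1$.**

We first construct a concave $G$ that touches $f/\alpha$ from below at exactly one positive point. By (1), $f(x)/x\to\infty$ as $x\downarrow0$. Let $t_0$ be the smallest minimizer of $f(x)/x$ on $(0,x_0/2]$. Let $t$ be the largest minimizer on $[t_0,x_0]$ of
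$$\rho(x)=\frac{f(x)/\alpha-x}{1-x}.$$
Since $\rho(t_0)<1=\rho(x_0)$, we have $t<x_0$ and $0<\rho(t)<1$. Take $F(x)=\min(x/t,1)$ and $\pi_1=\rho(t)$. Then $G(t)=f(t)/\alpha\in(0,1)$, and:

- For $t<x\le x_0$, we have $G(x)=x+\pi_1(1-x)<f(x)/\alpha$.
- For $t_0\le x<t$, we have $G(x)<x+\pi_1(1-x)\le f(x)/\alpha$.
- For $0<x<t_0$, we have $G(x)=xG(t_0)/t_0\le xf(t_0)/(\alpha t_0)<f(x)/\alpha$.

The $n$-th model uses prevalence $\pi_1+1/n$. This makes $G(t)>f(t)/\alpha$ and changes $G$ by at most $1/n$.

Fix a small $\eta>0$. An OOD p-value is below $\eta$ with probability $\eta/t$. By uniform convergence of the empirical distribution, the probability that the inequality in (2) holds anywhere in $[\eta,x_0]\setminus(t-\eta,t+\eta)$ tends to zero. It cannot hold beyond $x_0$. Donsker's theorem, with a Brownian bridge $\mathbb B$, now gives
$$\limsup_n\mathrm{Pow}_n\le\frac\eta t+\mathbb P\Big(\max_{|x-t|\le\eta}\mathbb B(G(x))\ge0\Big).$$
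The right side tends to $1/2$ as $\eta\downarrow0$. ∎

### C.3. Proof of Lemma B.1

We use the following fact here and in Appendix C.4. If $a_1,a_2,\ldots\in[0,1]$ have finite sum $\sigma$, then
$$\sum_{l\ge1}(l-\tfrac12)a_l\ge\sigma^2/2. \tag{6}$$
Indeed, the left side is $\int_0^\infty y\,a_{\lceil y\rceil}\,dy$. Among functions with values in $[0,1]$ and integral $\sigma$, this integral is smallest for the indicator of $[0,\sigma]$.

*Proof.* If $x\ge\mu$, every point is kept. So assume $x<\mu$.

**Part (1).** Put $b=\mu/k$ and $C_j=C(V_j)$. The number kept, $Q$, equals $C_j$ for the largest $j$ with $C_j\ge bj$, and is zero if there is no such $j$. Define $M_0(j)=1$ and
$$M_l(j)=\frac{(C_j)_l}{b^l\,j(j+1)\cdots(j+l-1)},\qquad l\ge1.$$

Given $(V_h,C_h)_{h>j}$, the ratio $V_j/V_{j+1}$ is Beta$(j,1)$, with $l$-th moment $j/(j+l)$. Given also this ratio, $C_j$ is Binomial$(C_{j+1},V_j/V_{j+1})$. Hence each $M_l(j)$ is a martingale as $j$ decreases from $k$ to $1$.

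Summing the relation $b(j+l)M_{l+1}(j)=(C_j-l)M_l(j)$ over $l\ge0$ gives
$$\sum_{l\ge1}\big[l+b(l-1)\big]M_l(j)=C_j-(bj-C_j)\sum_{l\ge1}M_l(j). \tag{7}$$
All sums are finite, so the following is also a martingale:
$$Y_j:=\sum_{l\ge1}\big[l+b(l-2)\big]M_l(j)=C_j-\big(b(j+1)-C_j\big)\sum_{l\ge1}M_l(j).$$

Stop at the first $j$, going down, with $C_j\ge bj$. If there is none, stop at $j=1$.

- In the first case, $j<k$ and $C_j\le C_{j+1}<b(j+1)$. So $Y_j\le C_j=Q$.
- In the second case, $2b-C_1>b$ and $M_1(1)=C_1/b$. So $Y_1\le0=Q$.

Write $\sigma=\sum_{l\ge1}M_l(k)$. Optional stopping gives
$$\mathbb EQ\ge Y_k=x-(\mu-x)\sigma-b\sigma.$$
Since $M_l(k)\le(x)_l/\mu^l\le1$, we have $(\mu-x)\sigma\le\psi(x)$. By (6) and (7) at $j=k$,
$$\frac{b\,\sigma(\sigma-1)}2\le b\sum_{l\ge1}(l-1)M_l(k)\le x<bk.$$
Hence $\sigma\le1+\sqrt{2k}$, which proves part (1).

**Part (2).** Let $c_i=\min\{j:U_i\le V_j\}$. Then $Q=\max\{l:c_{(l)}/k\le l/\mu\}$, where the maximum of an empty set is zero. Generate the points $V_j$ from one infinite i.i.d. sequence, and let $k\to\infty$. Almost surely, $c_i/k\to U_i$ for all $i$, and $U_{(l)}\ne l/\mu$ for all $l$. So $Q$ converges to $\max\{l:U_{(l)}\le l/\mu\}$, which is the number kept in part (2). Bounded convergence completes the proof. ∎

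### C.4. Proof of Lemma B.2

*Proof.* If $\mu\le1$, then $\psi\equiv0$. So assume $\mu>1$. For integers $0\le x<\mu$, put $a_l=(x)_l/\mu^l$ and $S(x)=\sum_{l\ge1}la_l$. The function $S$ is nondecreasing. Summing $\mu a_{l+1}=(x-l)a_l$ over $l\ge0$ gives
$$S(x)=x-\psi(x). \tag{8}$$
Together with (6), this yields
$$T(x)^2/2+\psi(x)\le\mu,\qquad 0\le x<\mu. \tag{9}$$
In particular,
$$\mathbb E\psi(X)\le\sqrt{2\mu}\ \mathbb E(\mu-X)_+=\sqrt{\mu/2}\ \mathbb E|X-\mu|\le\sqrt{\mu v/2}.$$
It remains to prove the bound $\mu/4$. We consider two cases.

**Case 1: $v\le3\mu/16$.**

Put $z=(\mu-x)/\sqrt\mu$ and $h=\psi(x)/\mu$. For $z>0$, write $u=T(x)/\sqrt\mu$, so that $h=zu$. By (9), $u\le(1+u^2)/2\le3/2-h$. Therefore
$$h\le\frac{3z}{2(1+z)}\le\frac47\Big(z+\frac12\Big)^2.$$
The second inequality is equivalent to $8z^3+(16z^2-11z+2)\ge0$, and the quadratic has negative discriminant. For $z\le0$ we have $h=0$, so $h\le\frac47(z+\frac12)^2$ holds there too. Taking expectations,
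$$\frac{\mathbb E\psi(X)}\mu\le\frac47\Big(\frac v\mu+\frac14\Big)\le\frac14.$$

**Case 2: $v>3\mu/16$.**

Let $c=\lceil\mu\rceil-1$, $\delta=\mu-c\in(0,1]$ and $\epsilon=\delta(1-\delta)$. For $0\le x\le c$, write $d=\mu-x$ and define
$$\lambda(x)=1-\frac{\epsilon}{d(d+1)},\qquad D(x)=\frac{x\lambda(x)}2-\psi(x).$$
Note that $D(0)=0$. Let $q$ be the Poisson$(\mu)$ mass function. We will compare $X$ with $q$ on $\{0,\dots,c\}$.

*Step 1: $\sum_{x=1}^cD(x)q(x)=0$.*

We have $q(x)T(x)=\sum_{y<x}q(y)$. Put $\gamma(y)=\mu-y-1+\epsilon/(\mu-y)$ for $y\le c$. Summing an arithmetic progression gives
$$2\sum_{y<x\le c}(\mu-x)=(\mu-y)\gamma(y).$$
Moreover, $\gamma(c)=0$ and $\gamma(x-1)-\gamma(x)=\lambda(x)$. Using $(\mu-y)q(y)=(y+1)q(y+1)-yq(y)$ and summing by parts, we get
$$2\sum_{x=1}^c\psi(x)q(x)=\sum_{y=0}^c\gamma(y)(\mu-y)q(y)=\sum_{x=1}^cx\lambda(x)q(x).$$

*Step 2: on $\{1,\dots,c\}$, the sign of $D$ is nondecreasing.*

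We have $T(x)=\frac x\mu(1+T(x-1))$. By (8), $(d+1)(1+T(x-1))=\mu-S(x-1)$. Substituting these gives
$$\frac{d+1}{xd}\,D(x)=\frac{S(x-1)}\mu-\frac12+\frac{d-\epsilon}{2d^2}.$$
The function $(d-\epsilon)/d^2$ equals $1$ at $d=\delta$. For $d\ge1$, it is decreasing and at most $1$. Since $d$ takes the values $\delta,\delta+1,\ldots$, the right side is nondecreasing in $x$.

*Step 3: $w(x)=\mathbb P(X=x)/q(x)$ is nondecreasing on $\{0,\dots,c\}$.*

Write $X=\sum_jI_j$ with independent $I_j\sim\mathrm{Bernoulli}(\theta_j)$, and put $X_j=X-I_j$. Then
$$x\,\mathbb P(X=x)-\mu\,\mathbb P(X=x-1)=\sum_j\theta_j^2\big[\mathbb P(X_j=x-1)-\mathbb P(X_j=x-2)\big].$$
For $1\le x\le c$, we have $\mathbb EX_j\ge\mu-1>x-1$. Each bracket is therefore nonnegative by Lemma D.1(b). Since $xq(x)=\mu q(x-1)$, this proves $w(x)\ge w(x-1)$.

*Step 4: conclusion.*

Let $x_*$ be the first point of $\{1,\dots,c\}$ with $D(x_*)\ge0$, which exists by Step 1. Steps 1–3 give
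$$\sum_{x=1}^cD(x)\,\mathbb P(X=x)=\sum_{x=1}^cD(x)q(x)\big[w(x)-w(x_*)\big]\ge0.$$
Let $X^*$ have mass function $x\mathbb P(X=x)/\mu$, and put $\omega=\lambda(c)=2\delta/(1+\delta)\in(0,1]$. Since $\lambda\le1$, the last inequality implies
$$\mathbb E\psi(X)\le\frac\mu2\big[\mathbb P(X^*<c)+\omega\,\mathbb P(X^*=c)\big]=\frac\mu2\,\mathbb P(X^*+I\le c), \tag{10}$$
where $I\sim\mathrm{Bernoulli}(1-\omega)$ is independent of $X^*$.

If $P(s)$ is the generating polynomial of $X$, that of $X^*$ is $sP'(s)/\mu$. It has only real zeros by Rolle's theorem. Hence $X^*+I$ is Poisson-binomial, by Lemma D.1(a). Its mean satisfies
$$\mathbb E[X^*+I]=\mu+\frac v\mu+1-\omega\ \ge\ c+1+\Big(\delta+\frac3{16}-\frac{2\delta}{1+\delta}\Big)\ \ge\ c+1.$$
The last inequality is equivalent to $16\delta^2-13\delta+3\ge0$, which holds because the discriminant is negative. By Lemma D.1(c), the probability on the right of (10) is at most $1/2$. Thus $\mathbb E\psi(X)\le\mu/4$. ∎

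## D. Some Known Results

**Lemma D.1.**

*(a) (Vatutin & Mikhailov, 1982; Pitman, 1997) A bounded, nonnegative, integer-valued random variable is Poisson-binomial if and only if its generating polynomial has only real zeros. Hypergeometric variables are Poisson-binomial.*

*In (b)–(d), $X$ is Poisson-binomial and $j$ is an integer.*

*(b) (Darroch, 1964) If $j\le\mathbb EX$, then $\mathbb P(X=j-1)\le\mathbb P(X=j)$.*

*(c) (Jogdeo & Samuels, 1968) If $j\le\mathbb EX$, then $\mathbb P(X\ge j)\ge1/2$.*

*(d) (Hoeffding, 1956) Let $X'$ be binomial with the same mean and number of summands as $X$. Then $\mathbb Eg(X)\le\mathbb Eg(X')$ for every convex $g$. If $j\ge\mathbb EX$, then $\mathbb P(X\le j)\ge\mathbb P(X'\le j)$.*

**Lemma D.2** (Grünbaum's inequality; see Lovász & Vempala, 2007). *A real random variable with a log-concave density exceeds its mean with probability at least $1/e$.*
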